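# Geodesic Sliced-Wasserstein Distances and Klein Models of Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic Sliced-Wasserstein distance compares measures on a Cartan-Hadamard manifold through their nearest-point projections on random geodesics. No formula is known for these projections on Symmetric Positive Definite (SPD) matrices with the Affine-Invariant metric. We ask how far apart two measures can be for this distance, and we answer on every symmetric Cartan-Hadamard manifold. On an irreducible space of noncompact type with dimension $d$, rank $r$ and minimal curvature $-1$, the set of all probability measures has finite diameter, of order $r/\sqrt d$. For $n\times n$ SPD matrices of unit determinant and quadratic cost, the diameter tends to $2\sqrt2$. The reason is that, in high dimension, geodesic projections become linear in an explicit bounded convex model of the space, uniformly over all points. This also gives an asymptotic closed form for the Affine-Invariant projection. On products, the distance of order $p$ is bounded exactly when $p$ is smaller than the dimension of every de Rham factor.

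## 1. Introduction

Many data sets lie on a known manifold of non-positive curvature. Hierarchies are embedded in Hyperbolic spaces, and covariance matrices form the manifold of SPD matrices. Distributions of such data can be compared with the Wasserstein distance, but this is expensive. In $\mathbb R^d$, a common remedy is the Sliced-Wasserstein distance (SW) of Rabin et al. (2012), which averages transport costs between projections on lines.

Bonet, Drumetz and Courty (2024) extended slicing to Cartan-Hadamard manifolds. Their geodesic discrepancy, GCHSW, projects each point to its nearest point on a random geodesic through an origin. For flat metrics, they identify GCHSW with SW in a chart, and on Hyperbolic spaces they compute the projections. For the Affine-Invariant metric, they report that no closed form is known and turn to other projections and metrics.

We ask a basic question about this discrepancy: *how large can it be?* The upper bound by the Wasserstein distance does not help, since the manifold is unbounded. Moreover, SPD matrices contain flat subspaces of large dimension, inside which projections are linear, so one might expect an infinite diameter. We show that it is finite on every irreducible symmetric space of noncompact type, and we compute it asymptotically.

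The computation identifies what GCHSW measures. If an $n\times n$ SPD matrix $X$ has eigenvalues $e^{\ell_1},\dots,e^{\ell_n}$, its coordinate on a random geodesic $t\mapsto e^{tA}$ is

$$
P^A(X)\approx\frac{\operatorname{Tr}(A\log X)}{H(X)},\qquad
H(X)=\frac{2}{n(n+1)}\sum_{i\le j}\frac{\ell_i-\ell_j}{2}\coth\frac{\ell_i-\ell_j}{2}. \tag{1}
$$

Under a mild bound on the determinant, the relative error is $O(n^{-1/2})$, whatever the condition number of $X$. Affine-Invariant slicing is thus, asymptotically, Log-Euclidean slicing after a scalar shrinkage of each sample.

**Contributions.** Section 2 recalls the construction and the structure of symmetric spaces. Section 3 introduces a Klein model for irreducible spaces, proves that it linearizes the projections, and computes the diameter. Section 4 treats Hyperbolic spaces, Siegel spaces, SPD matrices and products. Section 5 describes the resulting topology and gives a sharp sample complexity without moment assumptions.

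## 2. Background

We refer to Bridson and Haefliger (1999) for non-positive curvature, and to Helgason (1978) and Eberlein (1996) for symmetric spaces. Unless stated otherwise, constants $c_p,C_p,C_q$ depend only on their subscript, and $c,C$ are absolute.

### 2.1 Slicing on Cartan-Hadamard Manifolds

**Geodesic Projections.** Let $\mathcal M$ be a Cartan-Hadamard manifold of dimension $d$ with origin $o$. Let $\lambda$ be the uniform law on the unit sphere of $T_o\mathcal M$, and let $\gamma_v(t)=\exp_o(tv)$. For $x\in\mathcal M$, write $L=\log_o x$. The coordinate $P^v(x)$ is the minimizer of

$$F(t)=\tfrac12\operatorname{dist}(x,\gamma_v(t))^2.$$

We have $F'(0)=-\langle v,L\rangle$ and $F''\ge1$, so $|P^v(x)|\le|L|$. Moreover, $P^{-v}=-P^v$, and $P^v$ is 1-Lipschitz. We also use the Busemann functions $B^w(y)=\lim_{s\to\infty}(\operatorname{dist}(y,\gamma_w(s))-s)$. They are convex, and the limit is non-increasing.

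**Geodesic Sliced-Wasserstein.** For $p\ge1$ and arbitrary Borel probability measures $\mu,\nu\in\mathcal P(\mathcal M)$, let

$$\mathrm{GCHSW}_p^p(\mu,\nu)=\int W_p^p(P^v_\#\mu,P^v_\#\nu)\,\mathrm d\lambda(v)\in[0,\infty].$$

This defines a pseudo-distance, possibly infinite. We write $\mathrm{SW}_p$ for its Euclidean counterpart on $T_o\mathcal M$, and $\|\cdot\|_q$ for the $L^q(\lambda)$ norm in the variable $v$. Then $\|\langle v,z\rangle\|_q=c_{d,q}|z|$, where $\sqrt d\,c_{d,q}$ stays between $c$ and $C_q$. As $d\to\infty$, it tends to $\|Z\|_q$, with $Z$ a standard Gaussian variable.

**Diameter.** Let $D_p(R)$ be the supremum of $\mathrm{GCHSW}_p(\mu,\nu)$ over measures supported in the closed ball of radius $R$ around $o$. Let $D_p$ be the supremum over all measures. If $\mathcal M$ is symmetric, then

$$D_p(R)=2\sup_{|L|\le R}\|P^v(x)\|_p,\qquad D_p=2\sup_{x\in\mathcal M}\|P^v(x)\|_p. \tag{2}$$

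The upper bounds follow from the triangle inequality through $\delta_o$ and Fubini's theorem. For the lower bounds, the geodesic symmetry at $o$ sends $x$ to a point $\bar x$ with $P^v(\bar x)=-P^v(x)$.

### 2.2 Symmetric Spaces

A symmetric Cartan-Hadamard manifold is a product of lines and of irreducible symmetric spaces of noncompact type. We call the latter simply *irreducible*.

**Roots.** Let $\mathcal M=G/K$ be irreducible, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $\mathfrak p=T_o\mathcal M$. The metric extends to an inner product on $\mathfrak g$ for which $\operatorname{ad}z$ is symmetric when $z\in\mathfrak p$, and $\|\operatorname{ad}y\|_F/|y|$ is constant on $\mathfrak g\setminus\{0\}$.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Its dimension is the rank $r$. We view the positive roots $\alpha$ as vectors of $\mathfrak a$, with multiplicities $m_\alpha$. Thus $\sum m_\alpha=d-r$, and we set $\rho=\frac12\sum m_\alpha\alpha$. Vectors of the closed positive Weyl chamber are called dominant. Each $z\in\mathfrak p$ has a unique dominant $K$-conjugate $z^+$. The Weyl group acts irreducibly on $\mathfrak a$.

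**Curvature.** The Jacobi operator in direction $z$ is $-(\operatorname{ad}z)^2$, so the minimal sectional curvature is $-\max|\alpha|^2$. We call $\mathcal M$ *normalized* when this minimum is $-1$.

Put $\psi(s)=s\coth s$, with $\psi(0)=1$. By the Jacobi equation, the Hessian at $o$ of $\frac12\operatorname{dist}(x,\cdot)^2$ is

$$\Psi_x=\psi(\operatorname{ad}L)|_{\mathfrak p}. \tag{3}$$

Its eigenvalues are $1$, with multiplicity $r$, and $\psi(\langle\alpha,L^+\rangle)$, with multiplicity $m_\alpha$.

**SPD Matrices.** The space $S_n^{++}(\mathbb R)$ carries the Affine-Invariant metric $\operatorname{Tr}(X^{-1}AX^{-1}B)$, with origin $I_n$ and geodesics $e^{tA}$. It is the product of a line and of the irreducible space of matrices of unit determinant. That space has rank $n-1$ and roots $\operatorname{diag}(a)\mapsto(a_i-a_j)/2$, of multiplicity one. In an orthonormal eigenbasis of $X$, formula (3) becomes

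$$\langle\Psi_XA,A\rangle=\sum_{i,j}A_{ij}^2\,\psi\Big(\frac{\ell_i-\ell_j}{2}\Big). \tag{4}$$

## 3. Geodesic Slicing on Irreducible Symmetric Spaces

In this section, $\mathcal M$ is irreducible. The proofs are in Appendix B.

### 3.1 A Klein Model

One Newton step for $F$, started at $0$, gives $\langle v,L\rangle/\langle\Psi_xv,v\rangle$. Replacing the denominator by its mean over $v$ suggests the following map.

**Definition 1 (Klein map).** For $x\in\mathcal M$, let

$$\Phi(x)=\frac{\log_o x}{H(x)},\qquad H(x)=\frac1d\operatorname{Tr}\Psi_x.$$

Its image is described by a norm on $\mathfrak p$ and by the minimum of that norm on the unit sphere:

$$|z|_*=\tfrac12\operatorname{Tr}|\operatorname{ad}z|=\sum_\alpha m_\alpha\langle\alpha,z^+\rangle,\qquad h=\min_{|w|=1}|w|_*.$$

For a unit vector $w$, we have $|w|_*=\Delta B^w$. Hence $h$ is the least total mean curvature of a horosphere, where total means the sum of the principal curvatures. Since $|\cdot|_*$ is linear on the Weyl chamber, the minimum is attained on an extreme ray of the chamber.

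**Proposition 2.** *The map $\Phi$ is a homeomorphism from $\mathcal M$ onto the bounded convex set $\{|z|_*<d\}$. In particular, $\sup|\Phi|=d/h$.*

### 3.2 Linearization and Diameter

Our main result is that $\Phi$ linearizes the geodesic projections. The error is governed by

$$\varepsilon=\sqrt{\frac{r\log d}{d}}.$$

We always have $r\le\sqrt{2d}$. Thus $\varepsilon\to0$ along every sequence of irreducible spaces of growing dimension.

**Theorem 3 (Linearization).** *Let $p\ge1$. For every $x\in\mathcal M$,*

$$\big\|P^v(x)-\langle v,\Phi(x)\rangle\big\|_p\le C_p\,\varepsilon\,\big\|\langle v,\Phi(x)\rangle\big\|_p. \tag{5}$$

*Consequently, for all $\mu,\nu\in\mathcal P(\mathcal M)$,*

$$\big|\mathrm{GCHSW}_p(\mu,\nu)-\mathrm{SW}_p(\Phi_\#\mu,\Phi_\#\nu)\big|\le C_p\,\varepsilon\,\big(\mathrm{SW}_p(\Phi_\#\mu,\delta_0)+\mathrm{SW}_p(\Phi_\#\nu,\delta_0)\big). \tag{6}$$

The constant depends neither on the space nor on the point, which may be arbitrarily far from the origin. We can therefore take the supremum in (2).

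**Theorem 4 (Diameter).** *For every $p\ge1$, the diameter $D_p$ is finite, and*

$$D_p=2\,c_{d,p}\,\frac dh\,\big(1+O_p(\varepsilon)\big).$$

*If $\mathcal M$ is normalized, then*

$$c_p\,\frac r{\sqrt d}\le D_p\le C_p\,\frac r{\sqrt d}.$$

In particular, a single constant depending on $p$ bounds $\mathrm{GCHSW}_p$ on all normalized irreducible spaces.

### 3.3 Related Works

**Slicing on Manifolds.** Bonet et al. (2023a) computed the Hyperbolic projection and observed numerically that geodesic slicing gives small values. Bonet et al. (2023b) introduced Log-Euclidean slicing and noted the lack of an Affine-Invariant formula. Later constructions include flat metrics on correlation matrices (Hu et al., 2026) and comparisons between spaces of constant curvature (Li et al., 2026). On Hyperbolic space, finiteness of $D_p$ can be read from the explicit projection. We know of no earlier boundedness or uniform linearization result in higher rank.

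**Self-Concordance.** Hirai, Nieuwboer and Walter (2023) proved that the squared distance on SPD matrices is self-concordant. Along geodesics, this means $|F'''|\le C(F'')^{3/2}$. Since $F''$ is unbounded in $x$, we need instead an inequality of the type used by Bach (2010), namely $|F'''|\le2\|A\|_{\rm op}F''$. Such inequalities are known for the log-norm functions of scaling problems (Allen-Zhu et al., 2018; Bürgisser et al., 2019). We obtain ours by writing $F''$ as a superposition of second derivatives of such functions. The operator norm is essential, because it is small for a random direction.

**Spherical Functions.** Newton's method does not control exceptional directions, such as those close to a flat containing $o$ and $x$. We bound their contribution with Kostant's convexity theorem and the Gindikin-Karpelevich formula.

## 4. Examples

We now specialize the results and then treat reducible spaces. The proofs are in Appendix C.

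### 4.1 Hyperbolic and Siegel Spaces

On the Hyperbolic space of curvature $-1$, we have $h=d-1$ and

$$\Phi(\gamma_w(s))=\frac{d\,s}{1+(d-1)s\coth s}\,w.$$

As $d\to\infty$, the coefficient of $w$ tends to $\tanh s$. This is the classical Klein model, which explains our terminology. The diameter is asymptotic to $2\|Z\|_p/\sqrt d$.

The normalized Siegel space $\mathrm{Sp}(2n,\mathbb R)/\mathrm U(n)$ has dimension $n(n+1)$. Its positive roots are $e_i$ and $(e_i\pm e_j)/2$ for $i<j$, all of multiplicity one. Hence $h=\min_{1\le k\le n}\sqrt k\,(n-\frac{k-1}2)=n$, and $D_p\to2\|Z\|_p$.

### 4.2 Symmetric Positive Definite Matrices

**Corollary 5.** *On $n\times n$ SPD matrices of unit determinant with the Affine-Invariant metric, $D_p\to2\sqrt2\,\|Z\|_p$ as $n\to\infty$. In particular, $D_2\to2\sqrt2$.*

The linearization extends to the full cone, without the logarithmic factor. There, Definition 1 gives $\Phi(X)=\log X/H(X)$, with $H$ as in (1).

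**Theorem 6.** *Let $p\ge1$ and $n\ge n_0(p)$. For every $X\in S_n^{++}(\mathbb R)$ with $|\log\det X|\le n^{3/2}$,*

$$\big\|P^A(X)-\operatorname{Tr}(A\Phi(X))\big\|_p\le\frac{C_p}{\sqrt n}\,\big\|\operatorname{Tr}(A\Phi(X))\big\|_p.$$

*The order $n^{-1/2}$ in this inequality is optimal. Inequality (6) holds with $\varepsilon=n^{-1/2}$ for measures supported on such matrices.*

Computing $\Phi(X)$ takes one eigendecomposition, as does computing $\log X$. The approximation therefore has the cost of Log-Euclidean slicing. Some restriction on the determinant is necessary, as shown at the end of Appendix C.2.

### 4.3 Products

In a product, a random geodesic may move very slowly in one factor. These rare directions produce a threshold in $p$.

**Theorem 7.** *Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_k$, where $k\ge2$ and each factor is irreducible or a line. Let $m=\min_i\dim\mathcal M_i$ and $R\ge2$. If $m=1$, then $D_p(R)\asymp R$. If $m\ge2$, then*

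$$
D_p(R)\asymp\begin{cases}1&\text{if }p<m,\\ (\log R)^{1/p}&\text{if }p=m,\\ R^{\frac12(1-m/p)}&\text{if }p>m.\end{cases}
$$

*The implied constants depend on $\mathcal M$ and $p$.*

Theorems 4 and 7 decide boundedness on every symmetric Cartan-Hadamard manifold other than the line, where it clearly fails. For example, on a product of two Hyperbolic planes, $\mathrm{GCHSW}_1$ is bounded while $D_2(R)\asymp\sqrt{\log R}$.

## 5. Properties

In this section, $\mathcal M$ is symmetric and $D_p<\infty$. The proofs are in Appendix D.

### 5.1 Topology

Let $\overline{\mathcal M}$ be the visual compactification, which adds one endpoint to each ray from $o$.

**Proposition 8.** *The completion of $\mathcal M$ for the distance $\mathrm{GCHSW}_p(\delta_x,\delta_y)$ is $\overline{\mathcal M}$. The space $(\mathcal P(\mathcal M),\mathrm{GCHSW}_p)$ is totally bounded, and weak convergence implies convergence for $\mathrm{GCHSW}_p$.*

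For instance, if $\operatorname{dist}(o,x_j)=j^2$, then $(1-\frac1j)\delta_o+\frac1j\delta_{x_j}$ converges to $\delta_o$ for $\mathrm{GCHSW}_p$, while its Wasserstein distance to $\delta_o$ diverges. The equivalence of the two topologies, which holds for flat metrics, therefore fails here.

### 5.2 Statistical Properties

The sample complexity bounds of Nadjahi et al. (2020) and Bonet et al. (2024) reach the rate $N^{-1/(2p)}$ under a moment assumption of order larger than $2p$. Here no moment is needed. Let $\hat\mu_N$ be the empirical measure of $N$ independent samples from $\mu$.

**Proposition 9.** *For all $N\ge1$,*

$$\sup_{\mu\in\mathcal P(\mathcal M)}\mathbb E\big[\mathrm{GCHSW}_p(\hat\mu_N,\mu)\big]\asymp D_p\,N^{-1/(2p)}.$$

*The implied constants depend only on $p$ if $\mathcal M$ is irreducible, and on $p$ and $\mathcal M$ otherwise.*

## 6. Future Works and Discussions

On irreducible symmetric spaces, geodesic slicing compresses the whole manifold into a bounded set. A small mass of remote outliers has little influence, and for the same reason large displacements cannot be measured.

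The error in (6) is relative to the sizes of the two measures, not to their mutual distance. Our results therefore do not decide the indiscernibility conjecture of Bonet et al. (2024), and they do not use it. It would be useful to linearize the gradients of the projections as well, in order to approximate Affine-Invariant sliced flows. We also expect that the factor $\sqrt{\log d}$ can be removed from Theorem 3.

## Appendix A. Useful Lemmas

**Lemma 10.** *Let $\mathcal M$ be irreducible and normalized. The number $\zeta=\sum m_\alpha\langle\alpha,w\rangle^2$ does not depend on the unit vector $w\in\mathfrak a$, and*

$$d\ge\frac{r(r+3)}2,\qquad \frac d{8r}\le\zeta\le h\le2\zeta\le\frac{2d}r,\qquad \operatorname{Tr}\Psi_x\ge h\,\|\Psi_x\|_{\rm op}.$$

**Proof.** The sum of the simple roots along any path of the Dynkin diagram is a root. This gives at least $r(r+1)/2$ positive roots, which proves the first inequality. In particular, $d-r\ge d/2$.

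We have $2\zeta=\|\operatorname{ad}w\|_F^2$, which is constant. Summing over an orthonormal basis of $\mathfrak a$ gives $r\zeta=\sum m_\alpha|\alpha|^2$. In an irreducible root system, reduced or not, root lengths differ by a factor at most $2$. Thus $\frac12\le|\alpha|\le1$, and $d/(8r)\le\zeta\le d/r$.

Since $|\langle\alpha,w\rangle|\le1$, we have $h\ge\zeta$. If $w$ is a longest root, each $2\langle\alpha,w\rangle$ is an integer. Then $|\langle\alpha,w\rangle|\le2\langle\alpha,w\rangle^2$, so $h\le2\zeta$.

Finally, $\psi(\theta s)\ge\theta\psi(s)$ for $\theta\in[0,1]$. Hence $\operatorname{Tr}\Psi_x\ge h\,\psi(|L|)\ge h\|\Psi_x\|_{\rm op}$. ∎

**Lemma 11 (One Newton step).** *Set $\kappa=2\|A\|_{\rm op}$ for a direction $A$ on $S_n^{++}(\mathbb R)$, and $\kappa=4\|\operatorname{ad}v\|_{\rm op}$ for a direction $v$ on an irreducible space. For every point $x$ and every $t\in\mathbb R$,*

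$$e^{-\kappa|t|}F''(0)\le F''(t)\le e^{\kappa|t|}F''(0). \tag{7}$$

*Consequently, if $T=-F'(0)/F''(0)$ satisfies $\kappa|T|\le\frac12$, then $|P^v(x)-T|\le\kappa T^2$.*

**Proof.** *SPD matrices.* For $u\in\mathbb R$, put

$$X_t=e^{-tA/2}Xe^{-tA/2},\qquad \Pi=(I+e^uX_t)^{-1},\qquad \bar\Pi=I-\Pi,\qquad g_u(t)=\operatorname{Tr}(A\Pi A\bar\Pi).$$

We have $0\prec\Pi\prec I$ and $\partial_t\Pi=\frac12(\Pi A\bar\Pi+\bar\Pi A\Pi)$. With $Q=\Pi^{1/2}A\bar\Pi^{1/2}$, this gives $g_u=\|Q\|_F^2$ and

$$g_u'=\operatorname{Tr}\big(\Pi A\bar\Pi A(\bar\Pi-\Pi)A\big)=\operatorname{Tr}\big(Q^TQ\,\bar\Pi^{1/2}A\bar\Pi^{1/2}\big)-\operatorname{Tr}\big(QQ^T\,\Pi^{1/2}A\Pi^{1/2}\big).$$

Thus $|g_u'|\le2\|A\|_{\rm op}\,g_u$. By Grönwall's lemma, (7) holds with $g_u$ in place of $F''$.

Let $e^{\ell_i}$ be the eigenvalues of $X_t$, and write $A$ in an orthonormal eigenbasis of $X_t$. With $s=\ell_i-\ell_j$, the coefficient of $A_{ij}^2$ in $\int_{\mathbb R}g_u(t)\,\mathrm du$ is

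$$\int_0^\infty\frac{\mathrm dy}{(1+e^sy)(1+y)}=\frac s{e^s-1}.$$

The even part of this function of $s$ is $\psi(s/2)$. Congruence by $e^{-tA/2}$ is an isometry that translates the geodesic. Hence (4) gives $F''(t)=\int_{\mathbb R} g_u(t)\,\mathrm du$, and (7) follows.

*Irreducible spaces.* The map $\exp_o z\mapsto e^{2\operatorname{ad}z}$ embeds $\mathcal M$ as a totally geodesic submanifold of the SPD operators on $\mathfrak g$, and it multiplies distances by a constant (Eberlein, 1996, Theorem 2.6.5). Apply the first case with $A=2\operatorname{ad}v$. That case used no normalization of $A$.

*Newton step.* Reversing the direction if necessary, assume $T\ge0$. Integrating (7) from $0$ to $P=P^v(x)$ gives $1-e^{-\kappa P}\le\kappa T\le e^{\kappa P}-1$. Therefore

$$\log(1+\kappa T)\le\kappa P\le-\log(1-\kappa T).$$

When $\kappa T\le\frac12$, both bounds are within $(\kappa T)^2$ of $\kappa T$. ∎

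**Lemma 12 (Leaving a horoball).** *Let $\mathcal M$ be irreducible and normalized. For every unit vector $w$ and every $t>0$,*

$$\lambda\{v:\ B^w(\gamma_v(t))\le0\}\le2^d\,e^{-t/(8r)}. \tag{8}$$

*Consequently, $\|P^v(x)\|_q\le C_q\,d^2$ for all $x\in\mathcal M$ and $q\ge1$.*

**Proof.** By $K$-invariance, we may assume that $w$ is dominant. Let $\mathsf N$ be the nilpotent subgroup associated with the positive roots. Define the Iwasawa coordinate $\pi(y)\in\mathfrak a$ by $y\in\mathsf N\exp(\pi(y))\,o$. For every dominant unit vector $z$, we have $B^z=-\langle z,\pi\rangle$.

Let $\sigma_0$ be the longest element of the Weyl group, so that $\sigma_0\rho=-\rho$. We use three classical results.

1. For $k\in K$ and $a\in\mathfrak a$, the vector $\pi(k\exp_o a)$ lies in the convex hull of the Weyl orbit of $a$ (Kostant, 1973).

2. The spherical function $\varphi_\eta(a)=\int_K e^{\langle\rho+\eta,\,\pi(k\exp_oa)\rangle}\mathrm dk$ is Weyl-invariant in $\eta$. For $\eta$ and $a$ in the open chamber, $e^{t\langle\rho-\eta,a\rangle}\varphi_\eta(ta)$ has a limit $\mathbf c(\eta)$ as $t\to\infty$ (Helgason, 1984, Chapter IV, Theorems 4.3 and 6.14).

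3. This limit is $\mathbf c(\eta)=J(\eta)/J(\rho)$ (Gindikin and Karpelevich, 1962). Here $\mathrm B$ is Euler's Beta function, $m_{\alpha/2}=0$ when $\alpha/2$ is not a root, and

$$J(\eta)=\prod_{\alpha>0}\mathrm B\Big(\frac{m_\alpha}2,\ \frac{m_{\alpha/2}}4+\frac{\langle\eta,\alpha\rangle}{|\alpha|^2}\Big).$$

*Step 1: $\mathbf c(\rho/2)\le2^d$.* Passing from $\rho$ to $\rho/2$ at most halves the second argument $y$ of each Beta function, and $\mathrm B$ decreases in that argument. By log-convexity of $\Gamma$, the ratio $\mathrm B(s,y/2)/\mathrm B(s,y)$ increases with $s$. At $s=m_\alpha$, it equals

$$\prod_{j=0}^{m_\alpha-1}\frac{y+j}{y/2+j}\le2^{m_\alpha}.$$

Multiplying over the positive roots proves the claim.

*Step 2: an exponential moment.* Fix a unit vector $a$ in the open chamber. For dominant $z$ and $t\ge0$, put

$$E_z(t,k)=\langle z,\ \pi(k\exp_o(ta))-t\sigma_0a\rangle.$$

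On the Weyl orbit of $a$, the form $\langle z,\cdot\rangle$ is minimal at $\sigma_0a$. Thus $E_z\ge0$ by Kostant's theorem. Moreover, $E_z$ is concave in $t$, because Busemann functions are convex. A non-negative concave function on $[0,\infty)$ is non-decreasing. Using $\varphi_{-\rho/2}=\varphi_{\rho/2}$ and bounding by the limit in $t$, we obtain

$$\int_Ke^{E_\rho(t,k)/2}\,\mathrm dk=e^{t\langle\rho,a\rangle/2}\varphi_{\rho/2}(ta)\le\mathbf c(\rho/2)\le2^d. \tag{9}$$

Every simple root satisfies $\langle\rho,\alpha\rangle\ge|\alpha|^2/2\ge|\alpha|/4$. Hence $4\rho-w$ is dominant, and $E_w\le4E_\rho$.

*Step 3: a positive drift.* Let $\beta=-\langle w,\sigma_0a\rangle$. Let $V=\langle w,\sigma a\rangle$, with $\sigma$ uniform in the Weyl group. Irreducibility gives $\mathbb EV=0$ and $\mathbb EV^2=1/r$. Since $-\beta\le V\le1$,

$$0\le\mathbb E[(1-V)(V+\beta)]=\beta-1/r.$$

It follows that

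$$B^w(k\exp_o(ta))=\beta t-E_w\ge t/r-4E_\rho.$$

By (9) and Markov's inequality, the left side is non-positive with Haar probability at most $2^de^{-t/(8r)}$. Under $\lambda$, the vector $v^+$ lies almost surely in the open chamber, and $v$ is uniform on its $K$-orbit given $v^+$. This proves (8).

*Step 4: projections.* Let $x=\gamma_w(s)$ with $s\ge0$. If $P^v(x)\ge t>0$, convexity of $F$ gives $\operatorname{dist}(x,\gamma_v(t))\le s$. Hence $B^w(\gamma_v(t))\le0$. Therefore $\lambda\{|P^v(x)|\ge t\}\le2^{d+1}e^{-t/(8r)}$, and $\|P^v(x)\|_q\le C_q\,rd$. ∎

**Lemma 13 (Random directions).** *For a positive definite operator $\Psi$ on $\mathbb R^d$ and $q\ge1$,*

$$\Big\|\frac{d\,\langle\Psi v,v\rangle}{\operatorname{Tr}\Psi}-1\Big\|_q\le C_q\Big(\frac{\|\Psi\|_{\rm op}}{\operatorname{Tr}\Psi}\Big)^{1/2}.$$

*Moreover, $\|\kappa\|_q\le C_q\sqrt{(\log d)/r}$ on a normalized irreducible space, and $\|\kappa\|_q\le C_q/\sqrt n$ on $S_n^{++}(\mathbb R)$.*

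**Proof.** Write $v=g/|g|$, with $g$ a standard Gaussian vector. Then $v$ and $|g|$ are independent.

The operator $S=d\Psi/\operatorname{Tr}\Psi-\mathrm{Id}$ has zero trace, and $\|S\|_F\le d(\|\Psi\|_{\rm op}/\operatorname{Tr}\Psi)^{1/2}$. Gaussian hypercontractivity bounds the $L^q$ norm of $\langle Sg,g\rangle$ by $C_q\|S\|_F$. Dividing by the $L^q$ norm of $|g|^2$, which is at least $d$, proves the first claim.

For symmetric matrices $M_i$ of size $l$ with $\|\sum M_i^2\|_{\rm op}\le s^2$, Tropp (2012, Theorem 4.1) gives

$$\mathbb P\Big(\Big\|\sum g_iM_i\Big\|_{\rm op}\ge t\Big)\le2l\,e^{-t^2/(2s^2)}.$$

Take $M_i=\operatorname{ad}e_i$, with $(e_i)$ an orthonormal basis of $\mathfrak p$. Then $l=\dim\mathfrak g\le d^2$. For a unit vector $y\in\mathfrak g$,

$$\sum_i|[e_i,y]|^2\le\|\operatorname{ad}y\|_F^2=2\zeta\le2d/r.$$

Thus $\|\operatorname{ad}g\|_{\rm op}$ has $L^q$ norm at most $C_q\sqrt{(d\log d)/r}$. Dividing by the $L^q$ norm of $|g|$ proves the second claim. The third follows in the same way from the standard bound $C_q\sqrt n$ for the operator norm of a Gaussian symmetric matrix. ∎

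## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 2

For a unit vector $w$ and $s>0$,

$$\Phi(\gamma_w(s))=d\,\Big(\frac rs+\sum_\alpha m_\alpha\frac{\psi(s\langle\alpha,w^+\rangle)}s\Big)^{-1}w.$$

The expression in parentheses decreases strictly from $+\infty$ to $|w|_*$. Hence $\Phi$ is a continuous bijection onto $\{|z|_*<d\}$. It is a homeomorphism by invariance of domain. ∎

### B.2 Proof of Theorem 3

The statement is invariant under rescaling of the metric, so assume that $\mathcal M$ is normalized. Fix $x\ne o$ and write

$$P=P^v(x),\qquad Y=\langle v,\Phi(x)\rangle,\qquad U=\frac{\langle\Psi_xv,v\rangle}{H(x)}-1,\qquad \Theta=\kappa|Y|.$$

The Newton step of Lemma 11 is $T=Y/(1+U)$. We will use only that lemma and the following estimates:

$$\|U\|_q+\|\Theta\|_q\le C_q\varepsilon\quad(q\ge1),\qquad \|P\|_{2p}\le C_pd^2,\qquad \varepsilon\le Cd^{-1/5},\qquad |\Phi(x)|\ge\frac{|L|}{1+|L|}. \tag{10}$$

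To check them, note that Lemmas 10 and 13 give $\|U\|_q\le C_qh^{-1/2}\le C_q\sqrt{r/d}$. Since $|\Phi|\le d/h\le8r$, we also have

$$\|\Theta\|_q\le\|\kappa\|_{2q}\|Y\|_{2q}\le C_q\sqrt{\frac{\log d}r}\,\frac r{\sqrt d}=C_q\varepsilon.$$

The remaining three estimates follow from Lemma 12, from $r\le\sqrt{2d}$, and from $\psi(s)\le1+|s|$.

*Typical directions.* Let $\mathcal G=\{|U|\le\frac12,\ \Theta\le\frac14\}$. On $\mathcal G$, we have $|T|\le2|Y|$ and $\kappa|T|\le\frac12$. Lemma 11 gives

$$|P-Y|\le\kappa T^2+|T-Y|\le(4\Theta+2|U|)\,|Y|.$$

By the Cauchy-Schwarz inequality and $\|Y\|_{2p}\le C_p\|Y\|_p$, we get $\|(P-Y)\mathbf 1_{\mathcal G}\|_p\le C_p\varepsilon\|Y\|_p$.

*Exceptional directions.* Markov's inequality with $q=27p$ gives $\lambda(\mathcal G^c)\le C_p\varepsilon^{27p}$. Since $|P|\le|L|$, the estimates (10) also give

$$\|P\|_{2p}\le C_pd^2\min(1,|L|)\le C_pd^2|\Phi(x)|\le C_pd^{5/2}\|Y\|_p.$$

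Applying the Cauchy-Schwarz inequality again and using $\varepsilon\le Cd^{-1/5}$,

$$\|(P-Y)\mathbf 1_{\mathcal G^c}\|_p\le C_p\,d^{5/2}\varepsilon^{27/2}\|Y\|_p\le C_p\,\varepsilon\|Y\|_p.$$

This proves (5).

*Measures.* For each $v$, couple $P^v_\#\mu$ and $\langle v,\Phi\rangle_\#\mu$ through the same point $x\sim\mu$. By Fubini's theorem and (5),

$$\Big(\int W_p^p\big(P^v_\#\mu,\langle v,\Phi\rangle_\#\mu\big)\,\mathrm d\lambda(v)\Big)^{1/p}\le C_p\varepsilon\,\mathrm{SW}_p(\Phi_\#\mu,\delta_0).$$

The right side is finite because $\Phi$ is bounded. The same bound holds for $\nu$. The triangle inequalities for $W_p$ and in $L^p(\lambda)$ now give (6). ∎

### B.3 Proof of Theorem 4

The first formula follows from (2), (5) and $\sup|\Phi|=d/h$. For a normalized space, Lemma 10 gives $r/2\le d/h\le8r$. This proves the upper bound in every dimension, and the lower bound once $d\ge d_0(p)$. By Cartan's classification, there are finitely many normalized irreducible spaces with $d<d_0(p)$. Each has $D_p>0$, so the lower bound holds for them after decreasing $c_p$. ∎

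## Appendix C. Proofs of Section 4

### C.1 Proof of Corollary 5

The extreme rays of the Weyl chamber are spanned by $z_k=\operatorname{diag}(I_k,0)-\frac knI_n$, for $1\le k<n$. They satisfy $|z_k|^2=k(n-k)/n$ and $|z_k|_*=k(n-k)/2$. Hence $h=\frac12\sqrt{n(n-1)}$. Since $d=(n-1)(n+2)/2$, we have $\sqrt d/h\to\sqrt2$, and Theorem 4 applies. ∎

### C.2 Proof of Theorem 6

*Upper bound.* It suffices to check (10) with $d=n(n+1)/2$ and $\varepsilon=n^{-1/2}$. Its last two estimates are immediate.

Write $\log X=sI_n/\sqrt n+L_1$ with $\operatorname{Tr}L_1=0$. The hypothesis is $|s|\le n$. The operator $\Psi_X$ is the direct sum of $1$ and of the corresponding operator on the unit-determinant factor. The ratio $\operatorname{Tr}\Psi/\|\Psi\|_{\rm op}$ is unchanged by rescaling the metric, so Lemma 10 gives $\operatorname{Tr}\Psi_X\ge cn\|\Psi_X\|_{\rm op}$. Lemma 13 then bounds $\|U\|_q$ by $C_q\varepsilon$.

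With $h$ as in Appendix C.1, we have $H(X)\ge\max(1,h|L_1|/d)$. Therefore $|\Phi(X)|\le|s|+d/h\le Cn$. Thus $\|Y\|_{2q}\le C_q$, and Lemma 13 gives $\|\Theta\|_q\le C_q\varepsilon$.

It remains to bound $\|P\|_{2p}$. Write $A=aI_n/\sqrt n+bu$, where $u$ is a unit matrix of zero trace, $b>0$ and $a^2+b^2=1$. Then

$$F(t)=\tfrac12(s-at)^2+f(bt),\qquad f(\tau)=\tfrac12\operatorname{dist}(e^{L_1},e^{\tau u})^2.$$

Let $P_1$ minimize $f$. For $t\ge|P_1|/b$, strong convexity gives $F'(t)\ge t-as-bP_1$. Together with the same bound for $-A$, this yields $|P|\le|s|+|P_1|/b$.

The variables $u$ and $b$ are independent, and $b^2$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Hence $\|1/b\|_{2p}\le C_p$ once $d-1\ge4p$. Lemma 12, applied to $P_1$ after a fixed rescaling, gives $\|P\|_{2p}\le C_pd^2$.

*Optimality.* Take $\log X=ne_1e_1^T-I_n$. Then $\Psi_X=\mathrm{Id}+(\psi(n/2)-1)\mathcal Q$, where $\mathcal Q$ projects on the span of the $n-1$ matrices $e_1e_j^T+e_je_1^T$, $j\ge2$. This span is orthogonal to $\log X$, and $H(X)\to2$. Writing $A=g/|g|$ and using the central limit theorem,

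$$(Y,\sqrt n\,U)\ \Longrightarrow\ (Z,Z')/\sqrt2,$$

with $Z,Z'$ independent standard Gaussian variables. With probability tending to one, $\kappa\le C/\sqrt n$ and Lemma 11 applies. On that event,

$$\sqrt n\,|P-Y|\ge\frac{\sqrt n\,|UY|}{1+U}-\frac{CY^2}{(1+U)^2}.$$

The right side converges in law to $(|ZZ'|-CZ^2)/2$, which is positive with positive probability. Hence $\|P-Y\|_p\ge c/\sqrt n$ for large $n$, while $\|Y\|_p\le C_p$. ∎

**On the Determinant.** For $t\ge0$, we also have $F'(t)\le t-as+b|L_1|$. Thus $P\ge as-b|L_1|$ whenever the right side is positive. Let $s$ and $L_1\ne0$ grow proportionally, with $n$ fixed. Directions with small $b$ then make $\|P\|_p$ grow linearly, while $\Phi(X)$ stays bounded. So Theorem 6 cannot hold on the whole cone.

### C.3 Proof of Theorem 7

Suppose that $\mathcal M_1$ is a line. For $x=(R,o,\dots,o)$, we have $P^v(x)=Rv_1$. Together with $|P^v|\le R$ on the ball, this gives $D_p(R)\asymp R$.

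Now let $m\ge2$ and $d_i=\dim\mathcal M_i$. Write $v=(b_1u_1,\dots,b_ku_k)$, where the $u_i$ are uniform unit vectors, independent of $b=(b_i)$. The density of $b_i$ is at most a constant times $y^{d_i-1}$ on $[0,1]$, and is comparable to it on $[0,0.9]$. Splitting the integral at $R^{-1/2}$ gives

$$
\mathbb E\big[\min(1/b_i,Rb_i)^p\big]\asymp\begin{cases}1&\text{if }p<d_i,\\ \log R&\text{if }p=d_i,\\ R^{(p-d_i)/2}&\text{if }p>d_i.\end{cases} \tag{11}
$$

Let $f_i(\tau)=\frac12\operatorname{dist}(x_i,\gamma_{u_i}(\tau))^2$, with minimizer $P_i$. Then $F(t)=\sum_if_i(b_it)$.

*Upper bound.* Let $\operatorname{dist}(o,x)\le R$. Since $f_i''\ge1$ and $f_i'(0)\ge-R$, we have

$$f_i'(\tau)\ge\tau/2-R\,\mathbf 1_{\{\tau\le2|P_i|\}}\qquad(\tau\ge0).$$

If $t=P^v(x)>0$, it follows that

$$0=F'(t)\ge t/2-R\sum_ib_i\mathbf 1_{\{b_it\le2|P_i|\}}.$$

Some index $i$ therefore satisfies both $t\le2|P_i|/b_i$ and $t\le2kRb_i$. Treating $-v$ in the same way,

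$$|P^v(x)|\le2k\sum_i(1+|P_i|)\min(1/b_i,Rb_i). \tag{12}$$

Each $P_i$ is independent of $b$. By Lemma 12, its moments are bounded uniformly in $x_i$. The upper bounds follow from (2), (11) and (12).

*Lower bound.* Assume $d_1=m$, and take $x=(\gamma_w(R),o,\dots,o)$. The event $\operatorname{dist}(\gamma_{u_1}(1),\gamma_w(1))\le\frac14$ is independent of $b$, and its probability is positive and does not depend on $R$. On this event,

$$f_1(1)\le\tfrac12(R-\tfrac34)^2,\qquad f_1(\tfrac14)\ge\tfrac12(R-\tfrac14)^2.$$

By convexity, $f_1'\le-(2R-1)/3\le-R/3$ on $[0,\frac14]$. Hence $F'(t)=b_1f_1'(b_1t)+(1-b_1^2)t$ is negative at $t=\frac14\min(1/b_1,Rb_1)$. So $P^v(x)$ is at least this value, and (11) concludes the proof. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Proposition 8

By Theorems 4 and 7, $\mathcal M$ has no line factor, and $D_q<\infty$ for some $q>p$. We extend the Lipschitz map $x\mapsto(v\mapsto P^v(x))$, with values in $L^p(\lambda)$, to $\overline{\mathcal M}$.

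*Extension.* Let $\xi$ be the endpoint of $\gamma_w$. The function $t\mapsto B^w(\gamma_v(t))$ is convex and vanishes at $0$. It is analytic, because the Iwasawa coordinate is analytic. Moreover, $B^w$ is a nonzero combination, with non-negative coefficients, of Busemann functions of the factors. Applying (8) in each factor shows that, for almost every $v$, the function is positive when $|t|$ is large. It then has a unique minimizer, which we call $P^v(\xi)$.

*Continuity.* Let $x_j\in\mathcal M$ converge to $\xi$. The convex functions $\operatorname{dist}(x_j,\gamma_v(t))-\operatorname{dist}(x_j,o)$ converge locally uniformly to $B^w(\gamma_v(t))$. Hence $P^v(x_j)\to P^v(\xi)$ almost everywhere. The uniform bound in $L^q$ gives convergence in $L^p$. Since $\mathcal M$ is dense in the metrizable space $\overline{\mathcal M}$, the extension is continuous.

*Injectivity.* For $x=\gamma_w(s)$ with $0<s\le\infty$, the sign of $P^v(x)$ is that of $\langle v,w\rangle$. This determines $w$. For each $t<s$, the function being minimized has negative derivative at $t$ when $v$ is close to $w$. Thus the essential supremum of $P^v(x)$ is $s$. Only the origin is sent to $0$.

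The extension is therefore a homeomorphism onto a compact subset of $L^p(\lambda)$, which proves the first claim. Put $\delta(x,y)=\|P^v(x)-P^v(y)\|_p$. Using one coupling for all directions shows that $\mathrm{GCHSW}_p$ is at most the $p$-Wasserstein distance of the compact metric space $(\overline{\mathcal M},\delta)$. That Wasserstein space is compact and carries the weak topology, which proves the other two claims. ∎

### D.2 Proof of Proposition 9

*Upper bound.* For a probability measure $\eta$ on $\mathbb R$, Fournier and Guillin (2015, Theorem 1) give

$$\mathbb E\,W_p^p(\hat\eta_N,\eta)\le C_pN^{-1/2}\Big(\int|t|^{3p}\,\mathrm d\eta(t)\Big)^{1/3}.$$

Apply this to $\eta=P^v_\#\mu$ and integrate over $v$. If $\mathcal M$ is irreducible, Jensen's inequality and (2) give

$$\mathbb E\,\mathrm{GCHSW}_p^p(\hat\mu_N,\mu)\le C_pN^{-1/2}D_{3p}^p,$$

and $D_{3p}\le C_pD_p$ by Theorem 4.

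For a product, (12) gives $|P^v(x)|\le2k\sum_i(1+|P_i|)/b_i$ for every $x$. Applying Jensen's inequality conditionally on $b$ bounds the same expectation by a constant times $N^{-1/2}\sum_i\mathbb E\,b_i^{-p}$. This sum is finite because $p<m$. In both cases, we conclude by taking $p$-th roots.

*Lower bound.* Take $\mu=\frac12(\delta_x+\delta_{\bar x})$ with $x\ne o$, and let $\hat m$ be the empirical mass of $x$. Then

$$\mathrm{GCHSW}_p(\hat\mu_N,\mu)=2\,|\hat m-\tfrac12|^{1/p}\,\|P^v(x)\|_p.$$

Khintchine's inequality gives $\mathbb E|\hat m-\frac12|^{1/p}\ge c_pN^{-1/(2p)}$. Taking the supremum over $x$ and using (2) concludes the proof. ∎
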